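\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\coef}{\mathrm{coef}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ens}{\mathcal{G}}

\begin{document}

\title{A Direct Analysis of the Weight Distribution for Non-binary Cluster LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nozaki, Maehara, Kasai and Sakaniwa found the slope at zero of the growth rate of the average weight distribution for non-binary cluster LDPC code ensembles, and deduced a criterion for positive normalized typical minimum distance. We prove these results by two short finite-length estimates that cover symbol and bit weight together, with no asymptotic coefficient theorem and no saddle point analysis. We assume that no variable node has degree one, as the original proof does tacitly. The slope formula also requires variable nodes of degree two and check nodes of degree at least two. In addition, we give self-contained proofs of their formulas for the average weight distribution and its growth rate.
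\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes originate with Gallager \cite{Gal}, and the benefit of larger alphabets was demonstrated by Davey and MacKay \cite{DM}. In the cluster codes of Savin and Declercq \cite{SD}, an edge of the Tanner graph maps an $r$-bit symbol injectively to $p$ bits. This allows linear minimum distance even when all variable nodes have degree two.

The usual way to study the distance of an ensemble is through its average weight distribution. Burshtein and Miller \cite{BM} and Di et al.\ \cite{DRU} analyzed binary irregular ensembles, where small weights are governed by $\lambda'(0)\rho'(1)$ \cite{DRU}. Flanagan et al.\ \cite{FPCF} treated binary doubly-generalized ensembles by solving constrained entropy maximizations. They expressed the slope at zero through the root of a polynomial, with an error $O(\omega^{3/2})$ at normalized weight $\omega$, and Corollary \ref{cor:slope} below has the same form. Ensembles over finite fields were studied in \cite{BB,Yang,KPDS}.

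For cluster ensembles, Nozaki et al.\ \cite{NMKS} obtained the average weight distribution (their Theorems 1 and 2) and its growth rate (Theorems 3 and 4). These lead to their main conclusion, the slope at zero and the distance criterion $\lambda'(0)\rho'(1)<(2^p-1)/(2^r-1)$ (Theorems 5 and 6, Corollary 5), which needs the absence of variable nodes of degree one. Their proof applies the coefficient theorem of \cite{BM}, writes four stationarity equations, differentiates their solution with respect to $\omega$ as in \cite{MET}, and expands that solution as $\omega\to0$. Differentiability of the solution is taken for granted. The other derivations of such slopes known to us likewise pass to infinite length first and then study an optimization problem near its boundary.

This paper reaches the same conclusion without any of those steps. The upper bound evaluates the generating function at one explicit point, where the variable nodes and the check nodes each contribute $e^{k/2}$ for $k$ active edges, and the edge permutation contributes $e^{-k}$. The lower bound counts words whose active edges meet the check nodes in pairs. Both bounds hold at finite length, and one argument serves for both kinds of weight. The whole proof of the main conclusion consists of Theorem \ref{the:exact} and Section \ref{sec:small}.

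The tools are classical. In Theorem \ref{the:exact}, the count of graphs and matrices made in \cite{NMKS} is replaced by the symmetry argument known for finite fields (see \cite{BB} and \cite[Theorem 3.6]{Yang}). Bounding a coefficient by a value of its generating function was already done in \cite{Gal}, and a point of order $\sqrt{\omega}$ is a familiar choice for regular ensembles. Our contribution is the matched choice on the two sides of an irregular graph, together with the lower bound that shows it to be sharp. To cover all six theorems of \cite{NMKS}, Section \ref{sec:growth} also proves the growth rate formula at every weight. That proof is the method of types, as in \cite{BM}, written out in full. We claim no new method there, and the small-weight estimates do not use it.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:wd} computes the average weight distribution. Section \ref{sec:asym} treats the growth rate, small weights and an example.

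\section{Preliminaries}\label{sec:pre}
Throughout, $p\ge r\ge1$ are fixed integers, $q:=2^p$, and $\log$ has base $2$.

\subsection{Non-binary Cluster LDPC Code}
Take a Tanner graph with $N$ variable nodes in which every edge $e$ carries a \emph{cluster} $H_e$, a binary $p\times r$ matrix of rank $r$. A word $x\in(\F_2^r)^N$ sends the message $H_ex_v\in\F_2^p$ along each edge $e$ of each variable node $v$. It is a codeword if the messages sum to zero at every check node. The edges of $v$ are called \emph{active} when $x_v\ne0$.

The symbol weight of $x$ counts its non-zero symbols, and the bit weight counts its non-zero bits. The choice of weight enters only through the weight enumerator of one non-zero symbol,
\[
 W(s):=\begin{cases}(2^r-1)s & \text{for symbol weight},\\ (1+s)^r-1 & \text{for bit weight}.\end{cases}
\]
A statement about ``weight'' applies to both choices.

\subsection{Irregular Ensemble}
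Let $\lambda(x)=\sum_{i\in\mathcal L}\lambda_ix^{i-1}$ and $\rho(x)=\sum_{j\in\mathcal R}\rho_jx^{j-1}$ be edge degree distributions with rational coefficients, where $\mathcal L$ and $\mathcal R$ are the finite sets of degrees that occur. The graph has $E=\epsilon N$ edges, where $\epsilon:=1/\int_0^1\lambda(x)\,dx$. It has
\[
 L_iN=\lambda_iE/i \quad\text{and}\quad \kappa R_jN=\rho_jE/j
\]
variable nodes of degree $i$ and check nodes of degree $j$, respectively, with $\kappa N$ check nodes in all. The lengths $N$ for which these numbers are integers are the multiples of some $N_0$, and only such lengths are considered.

In the ensemble $\Ens(N,p,r,\lambda,\rho)$, a uniformly random permutation matches the $E$ variable sockets to the $E$ check sockets, and multiple edges are kept. The clusters are uniform, and independent of each other and of the permutation. We write $A(\ell)$ for the expected number of codewords of weight $\ell$.

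\section{Weight Distribution for the Cluster Ensemble}\label{sec:wd}
Define
\begin{gather*}
 P(s,t):=\prod_{i\in\mathcal L}\bigl(1+W(s)t^i\bigr)^{L_i},\qquad
 Q(u):=\prod_{j\in\mathcal R}f_j(u)^{\kappa R_j},\\
 f_j(u):=\frac1q\Bigl[(1+(q-1)u)^j+(q-1)(1-u)^j\Bigr].
\end{gather*}
Let $c_N(\ell,k):=\coef\bigl((PQ)^N,s^\ell t^ku^k\bigr)$ be the coefficient of $s^\ell t^ku^k$ in $(P(s,t)Q(u))^N$.

\begin{theorem}\label{the:exact}
For every ensemble $\Ens(N,p,r,\lambda,\rho)$,
\[
 A(\ell)=\sum_{k=0}^{E}A(\ell,k),\qquad
 A(\ell,k):=\frac{c_N(\ell,k)}{\binom Ek(q-1)^k}.
\]
\end{theorem}
\begin{IEEEproof}
There are $\coef(P^N,s^\ell t^k)$ words of weight $\ell$ with $k$ active edges. Fix one. The law of a cluster is invariant under left multiplication by $\mathrm{GL}(p,\F_2)$, so the active edges carry independent uniform non-zero messages. The permutation sends these to a uniform set of $k$ check sockets. Hence the vector of messages at the check sockets is uniform on the $\binom Ek(q-1)^k$ vectors in $(\F_2^p)^E$ with $k$ non-zero entries.

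By orthogonality of characters, as in the MacWilliams identity, the zero-sum $j$-tuples over $\F_2^p$ are enumerated, according to their number of non-zero entries, by
\[
 \frac1q\sum_{z\in\F_2^p}\Bigl(1+u\sum_{y\ne0}(-1)^{z\cdot y}\Bigr)^j=f_j(u).
\]
So exactly $\coef(Q^N,u^k)$ of those vectors satisfy all checks. Summing the resulting probabilities over all words gives the formula.
\end{IEEEproof}

For symbol weight, taking out the factor $(2^r-1)^\ell$ gives \cite[Theorem 1]{NMKS}. For bit weight the formula is \cite[Theorem 2]{NMKS}. Since $P^N$ and $Q^N$ have non-negative coefficients, we also have
\begin{equation}\label{eq:bound}
 A(\ell,k)\le\frac{P(s,t)^N\,Q(u)^N}{s^\ell\binom Ek\bigl((q-1)tu\bigr)^k}
 \qquad\text{for all } s,t,u>0.
\end{equation}

\section{Asymptotic Analysis}\label{sec:asym}
Normalized weights are rational numbers. Given $\omega>0$, call $N$ \emph{good} if $\omega N$ is an integer and $A(\omega N)>0$. With the usual convention \cite{BM,FPCF}, put
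\[
 g(\omega):=\lim_{N\to\infty,\ N\text{ good}}\frac1N\log A(\omega N),
\]
and put $g(\omega):=-\infty$ if no length is good. The growth rates of \cite{NMKS} are
\[
 \gamma(\omega)=g(\omega)/r \ \text{ for symbol weight},\qquad
 \gamma_{\mathrm b}(\omega_{\mathrm b})=g(r\omega_{\mathrm b})/r \ \text{ for bit weight}.
\]
The normalized typical minimum distances are $\delta^*:=\inf\{\omega>0\mid\gamma(\omega)\ge0\}$ and $\delta^*_{\mathrm b}:=\inf\{\omega_{\mathrm b}>0\mid\gamma_{\mathrm b}(\omega_{\mathrm b})\ge0\}$, with $\inf\emptyset=\infty$.

\subsection{Growth Rate}\label{sec:growth}
We first prove a form of the classical Gibbs variational principle. Write $\mathcal H(\nu):=-\sum_i\nu_i\log\nu_i$.

\begin{lemma}\label{lem:gibbs}
Let $a_1,\dots,a_J,\alpha\in\mathbb R^3$, and suppose that $F(y):=\log\sum_i2^{y\cdot(a_i-\alpha)}$ is bounded below on $\mathbb R^3$. Then some probability vector $\nu$ satisfies $\sum_i\nu_ia_i=\alpha$ and $\mathcal H(\nu)\ge\inf F$.
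\end{lemma}
\begin{IEEEproof}
For $\eta>0$, let $y$ minimize $F(y)+\eta|y|^2/2$, and put $\nu_i:=2^{y\cdot(a_i-\alpha)-F(y)}$. The gradient vanishes at $y$, so
\[
 \sum_i\nu_ia_i-\alpha=-\eta y,\qquad \mathcal H(\nu)=F(y)+\eta|y|^2\ge\inf F.
\]
Since $\eta|y|^2/2\le F(0)-\inf F$, we have $\eta y\to0$ as $\eta\to0$. Any limit point of the vectors $\nu$ has the required properties.
\end{IEEEproof}

Let $h$ be the binary entropy function on $[0,1]$, and define
\[
 \psi(\beta):=\epsilon h(\beta/\epsilon)+\beta\log(q-1),\qquad
 \Phi(\beta,s,t,u):=\log\frac{P(s,t)Q(u)}{s^\omega(tu)^\beta}-\psi(\beta).
\]

\begin{theorem}\label{the:growth}
For all $p,r,\lambda,\rho$ as above and every rational $\omega>0$, the growth rate exists and
\begin{equation}\label{eq:growth}
 g(\omega)=\sup_{0<\beta\le\epsilon}\ \inf_{s,t,u>0}\Phi(\beta,s,t,u).
\end{equation}
A point $(s,t,u)$ attains the inner infimum if and only if
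\begin{equation}\label{eq:saddle}
 \omega=\frac sP\frac{\partial P}{\partial s},\qquad
 \beta=\frac tP\frac{\partial P}{\partial t}=\frac uQ\frac{dQ}{du}.
\end{equation}
If $\beta$ attains the supremum and its inner infimum is attained, then a minimizer satisfies
\begin{equation}\label{eq:stat}
 \beta=(q-1)tu(\epsilon-\beta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $S$ be the right side of \eqref{eq:growth}. The standard estimate
\[
 2^{N\psi(k/N)}/(E+1)\le\tbinom Ek(q-1)^k\le2^{N\psi(k/N)},
\]
together with \eqref{eq:bound} and $A(\omega N,0)=0$, gives $A(\omega N)\le(E+1)^22^{NS}$. This is the upper bound, and it settles the case $S=-\infty$.

For the lower bound, fix $\beta$ with $I:=\inf_{s,t,u}\Phi>-\infty$. Write $(PQ)^{N_0}$ as a sum of monomials with coefficient one, allowing repetition, and let $a_1,\dots,a_J$ be their exponent vectors. Lemma \ref{lem:gibbs}, with $y=(\log s,\log t,\log u)$, gives $\nu$ with mean $N_0(\omega,\beta,\beta)$ and $\mathcal H(\nu)/N_0-\psi(\beta)\ge I$. The probability vectors with mean $N_0(\omega,\beta',\beta')$ for some $\beta'$ form a polytope with rational vertices. Choose a rational point $\nu'$ of this polytope near $\nu$, with common denominator $b$. If $N=jN_0$ and $b$ divides $j$, the multinomial theorem and Stirling's formula give
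\begin{equation}\label{eq:type}
 c_N(\omega N,\beta'N)\ge\frac{j!}{\prod_i(j\nu'_i)!}=2^{N\mathcal H(\nu')/N_0-O(\log N)}.
\end{equation}
In particular, infinitely many lengths are good.

Write any good $N$ as $N_1+N_2$, where $N_1$ is the least good length congruent to $N$ modulo $bN_0$. Choose $k_1$ with $c_{N_1}(\omega N_1,k_1)\ge1$. Then
\[
 c_N(\omega N,k_1+\beta'N_2)\ge c_{N_2}(\omega N_2,\beta'N_2).
\]
Here $N_1$ and $k_1$ take finitely many values, and \eqref{eq:type} applies to $N_2$. As $\psi$ is continuous, the lower limit of $N^{-1}\log A(\omega N)$ over good $N$ is at least $\mathcal H(\nu')/N_0-\psi(\beta')$. Letting $\nu'\to\nu$ shows that it is at least $I$, which proves \eqref{eq:growth}.

In the variables $y$, the Hessian of $\Phi$ is a positive multiple of the covariance matrix of the $a_i$ under probabilities proportional to $2^{y\cdot a_i}$. So $\Phi$ is convex in $y$, and its minimizers are its critical points \eqref{eq:saddle}.

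Finally, let $\beta$ be as in the last assertion. By \eqref{eq:saddle}, $Q$ is not constant. Also $\beta<\epsilon$, because $Q^{N_0}$ has constant term $1$ and degree at most $\epsilon N_0$. If $\mathcal L=\{d\}$ and $W$ is a monomial, the substitution $(s,t)\mapsto(s\tau^{-d},\tau t)$ preserves \eqref{eq:saddle}, and a suitable $\tau>0$ gives \eqref{eq:stat}. Otherwise the $a_i$ affinely span $\mathbb R^3$, so the Hessian is positive definite. The minimizer is then unique and, by the implicit function theorem, smooth in $\beta$ nearby. Thus $\inf_{s,t,u}\Phi$ has derivative
\[
 \frac{\partial\Phi}{\partial\beta}=\log\frac{\beta}{(q-1)tu(\epsilon-\beta)},
\]
which must vanish at an interior maximum.
\end{IEEEproof}

For symbol weight, replacing $s$ by $s/(2^r-1)$ and dividing by $r$ gives \cite[Theorem 3]{NMKS}. For bit weight, putting $(\omega,\beta,\epsilon)=r(\omega_{\mathrm b},\beta_{\mathrm b},\epsilon_{\mathrm b})$ and dividing by $r$ gives \cite[Theorem 4]{NMKS}.

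\subsection{Analysis of Small Weights}\label{sec:small}
The next theorem is the central estimate, and it depends on Section \ref{sec:wd} alone. Recall that $\lambda'(0)=\lambda_2$, and put
\[
 \theta:=\frac{\lambda'(0)\rho'(1)}{q-1}.
\]

\begin{theorem}\label{the:small}
Assume $\lambda_1=0$ and $\rho'(1)>0$, and fix $\sigma>0$ with $\theta W(\sigma)\le1$. There is a constant $K=K(p,r,\lambda,\rho,\sigma)$ such that, for all $N$ and all integers $1\le\ell\le N/K$,
\begin{equation}\label{eq:upper}
 A(\ell)\le K\ell^2\,\sigma^{-\ell}\,e^{K\ell\sqrt{\ell/N}}.
\end{equation}
If $\theta W(\sigma)=1$, then also
\begin{equation}\label{eq:lower}
 A(\ell)\ge(K\ell)^{-1}\,\sigma^{-\ell}\,e^{-K\ell^2/N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $D$ be the largest node degree. Implied constants depend only on $p,r,\lambda,\rho,\sigma$, and $\ell/N$ is taken sufficiently small. There are $\lambda_2E/2$ variable nodes of degree two, and the number of pairs of sockets that share a check node is $\sum_j(\rho_jE/j)\binom j2=\rho'(1)E/2$.

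\emph{Upper bound.} Only terms with $1\le k\le D\ell$ contribute to $A(\ell)$, and we may assume $D\ell\le E/2$. For bounded $t$ and $u$, the inequality $\ln(1+z)\le z$ and the expansion $f_j(u)=1+\binom j2(q-1)u^2+O(u^3)$ give
\begin{align*}
 \ln P(\sigma,t)^N&\le\tfrac12E\lambda_2W(\sigma)\,t^2+O(Et^3),\\
 \ln Q(u)^N&\le\tfrac12E(q-1)\rho'(1)\,u^2+O(Eu^3).
\end{align*}
Apply \eqref{eq:bound} at the point
\[
 s=\sigma,\qquad t=\sqrt{\frac{\rho'(1)\,k}{(q-1)E}},\qquad u=\sqrt{\frac{k}{(q-1)\rho'(1)E}}.
\]
The two quadratic terms become $\theta W(\sigma)k/2\le k/2$ and $k/2$, so the numerator of \eqref{eq:bound} is at most $e^{k+O(k\sqrt{k/N})}$. In the denominator, $(q-1)tu=k/E$, and $k!\le ek(k/e)^k$ gives
\[
 \binom Ek\Bigl(\frac kE\Bigr)^k\ge\frac{k^k}{k!}\Bigl(1-\frac kE\Bigr)^k\ge\frac{e^{k-2k^2/E}}{ek}.
\]
The factors $e^k$ cancel, leaving $A(\ell,k)\le ek\,\sigma^{-\ell}e^{O(k\sqrt{k/N})}$. Summing over $k\le D\ell$ proves \eqref{eq:upper}.

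\emph{Lower bound.} Now $\theta W(\sigma)=1$, so $\lambda_2>0$. Let $1\le m\le\ell$. The words supported on $m$ variable nodes of degree two give
\[
 \coef(P^N,s^\ell t^{2m})\ge\frac{(\lambda_2E/2-m)^m}{m!}\,\coef(W^m,s^\ell).
\]
On the check side, choose $m$ pairs of sockets in turn, each within a check node not used before, and put one non-zero vector on both sockets of each pair. All checks are then satisfied, so
\begin{equation}\label{eq:pairs}
 \coef(Q^N,u^{2m})\ge\frac{(\rho'(1)E/2-mD^2)^m}{m!}\,(q-1)^m.
\end{equation}
Multiply these two bounds and use $\binom E{2m}\le E^{2m}/(2m)!$. The powers of $E$ cancel, and
\[
 A(\ell,2m)\ge4^{-m}\binom{2m}m\,\coef\bigl((\theta W)^m,s^\ell\bigr)\,e^{-O(m^2/N)}.
\]
Put $\pi(z):=\theta W(\sigma z)=\sum_{i=1}^r\pi_iz^i$. Since $4^{-m}\binom{2m}m\ge1/(2m+1)$,
\[
 A(\ell)\ge\frac{\sigma^{-\ell}e^{-O(\ell^2/N)}}{2\ell+1}\sum_{m=1}^{\ell}\coef(\pi(z)^m,z^\ell).
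\]
As $\pi(1)=1$, the sum is the probability that a random walk from $0$ with step distribution $(\pi_i)$ visits $\ell$. When the walk first exceeds $\ell-r$, it has not passed $\ell$, and at most $r-1$ unit steps take it to $\ell$. So the sum is at least $\pi_1^{r-1}>0$, which proves \eqref{eq:lower}.
\end{IEEEproof}

Theorems 5 and 6 of \cite{NMKS} follow, with an explicit error term in place of $o(\omega)$.

\begin{corollary}\label{cor:slope}
If $\lambda_1=0$, $\lambda_2>0$ and $\rho'(1)>0$, then as the normalized weight tends to zero,
\begin{align*}
 \gamma(\omega)&=-\frac\omega r\log\frac{2^p-1}{(2^r-1)\lambda'(0)\rho'(1)}+O(\omega^{3/2}),\\
 \gamma_{\mathrm b}(\omega_{\mathrm b})&=-\omega_{\mathrm b}\log\biggl[\Bigl(\frac{2^p-1}{\lambda'(0)\rho'(1)}+1\Bigr)^{1/r}-1\biggr]+O(\omega_{\mathrm b}^{3/2}).
\end{align*}
\end{corollary}
\begin{IEEEproof}
In each line, the argument of the logarithm is the positive root $\sigma$ of $\theta W(\sigma)=1$. Theorem \ref{the:small} with $\ell=\omega N$ gives $g(\omega)=-\omega\log\sigma+O(\omega^{3/2})$.
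\end{IEEEproof}

Theorem \ref{the:small} covers every integer weight in its range. The same expansion therefore holds for the upper and lower limits along any sequence with $\ell/N\to\omega$, whether or not $\omega$ is rational. The distance criterion \cite[Corollary 5]{NMKS} needs only the upper bound.

\begin{corollary}\label{cor:dist}
If $\lambda_1=0$ and
\begin{equation}\label{eq:cond}
 \lambda'(0)\rho'(1)<\frac{2^p-1}{2^r-1},
\end{equation}
then $\delta^*>0$ and $\delta^*_{\mathrm b}>0$.
\end{corollary}
\begin{IEEEproof}
If $\rho'(1)=0$, then $Q=1$ and $A(\ell)=0$ for all $\ell>0$. Otherwise, note that $W(1)=2^r-1$ for both weights, so \eqref{eq:cond} says $\theta W(1)<1$. Choose $\sigma>1$ with $\theta W(\sigma)\le1$. By \eqref{eq:upper}, $g(\omega)\le-\omega\log\sigma+O(\omega^{3/2})<0$ for all small $\omega>0$.
\end{IEEEproof}

\begin{remark}
The hypothesis $\lambda_1=0$ is not written in \cite{NMKS}, but both corollaries are false without it. Suppose that $\lambda_1>0$ and $\rho'(1)>0$, and place $2m$ symbols of weight one on variable nodes of degree one. For small $m/N$ we have $\binom{L_1N}{2m}/\binom E{2m}\ge(\lambda_1/2)^{2m}$. With \eqref{eq:pairs}, this gives $A(2m)\ge(cN/m)^m$ for a constant $c>0$. Hence $g(\omega)/\omega\to+\infty$ as $\omega\to0$.
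\end{remark}

\subsection{Numerical Example}
A $(2,d_{\mathrm c})$-regular ensemble has $\lambda'(0)\rho'(1)=d_{\mathrm c}-1$. Take $d_{\mathrm c}=8$ and $p=2r$, the family of design rate $1/2$ plotted in \cite{NMKS}. Condition \eqref{eq:cond} reads $7<2^r+1$, so both distances are positive for every $r\ge3$. At $r=3$, the root $\sigma$ is $9/7$ for symbol weight and $10^{1/3}-1\approx1.154$ for bit weight. For $r=1,2$ the roots are below $1$, and Corollary \ref{cor:slope} gives $\delta^*=\delta^*_{\mathrm b}=0$.

\section{Conclusion}
For cluster ensembles with $\lambda_1=0$ and $\lambda'(0)\rho'(1)>0$, the average number of codewords of small weight is controlled by the root of $\lambda'(0)\rho'(1)W(\sigma)=2^p-1$. One evaluation of the generating function and one count of pairs establish this at finite length. The slope formulas and the distance criterion of Nozaki et al.\ follow from these estimates, without using the variational formula for the growth rate.

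\end{document}
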